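# Achieving Exact Sparse Personalization with One Example per Client

Claude

*Autonomous unpublished manuscript*

**Abstract**—In sparse personalized federated learning, each client uses its own binary mask over a shared network. Existing analyses bound stationarity in terms of optimal masks, but do not show that these masks can be found. We prove that, with exact labels, one example per client is enough to find them. For generic leaky-ReLU networks of any fixed depth, our algorithm FedPath recovers the architecture, the shared weights and every client's effective mask, exactly and in polynomial time. Weights and masks may be worst-case up to a small random perturbation, and the integer-valued inputs may be non-IID and correlated with the masks. Afterwards, any new client recovers its own model locally from a single example. We also treat ReLU networks under a margin condition. The proof uses lattice reduction to remove the unknown activation patterns, and a Lie algebra of quadratic identities to separate the paths of the network. The labels must be noise-free and have polynomially many bits.

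**Index Terms**—Personalized federated learning, sparse masks, exact recovery, deep networks, lattice reduction.

## 1 Introduction

Clients in federated learning seldom want the same model, and seldom have enough data to train their own. Sparse personalization addresses both problems: a server keeps one dense network, and each client selects a subnetwork with a binary mask. Huang et al. [1] formalized this as the sparse personalized federated learning (SPFL) problem and proposed FedSpa, which searches for masks by pruning and regrowing weights.

Two basic questions are left open by that work.

*Can the optimal masks be found?* The convergence bound in [1] concerns stationary points, and its constants compare the searched masks with the optimal ones. Nothing ensures that the search approaches them. The difficulty is circular: finding a mask seems to require the weights, and fitting the weights seems to require the masks.

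*How much local data can sharing save?* A client that trains alone must determine every weight of its subnetwork. If the federation supplies the weights, only a discrete object remains to be learned. It is not clear that an efficient algorithm can exploit this.

We answer both questions for noise-free data, in the extreme case where each client has **one** example. Every example may then come from a different unknown subnetwork, with its own unknown activation pattern. Our algorithm, FedPath, rests on two ideas. (**i**) Short integer relations among the labels are polynomial identities in the slope of the activation. We may therefore set the slope to 1, which makes the network linear and removes all activation patterns. (**ii**) In the linear network, path indicators satisfy a fixed system of quadratic identities. The symmetries of that system single out the individual paths.

Our contributions are as follows.

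- We give a polynomial-time algorithm that solves realizable SPFL globally, over both weights and masks, for generic leaky-ReLU networks of fixed depth and arbitrary width. It uses no queries, gradients or initialization, and it is not told the architecture. Biases and skip connections are allowed.
- The algorithm uses one example per client, which is optimal. After a polynomial number of clients have contributed, any further client decodes an arbitrary mask without sending data.
- We extend the result to ReLU networks in which any three paths can be active together with a margin.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives the algorithm and the theorems, Section 5 discusses their scope, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Related Works

### 2.1 Personalized Federated Learning

Two lines of work are relevant.

The first personalizes through masks, as in LotteryFL [2], Sub-FedAvg [3], FedSpa [1] and DisPFL [4]. These methods run on deep networks but have no guarantee of recovering the masks.

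The second personalizes a head on top of a shared representation. Recovery guarantees are known for linear representations [5], [6] and for certain two-layer networks [7]. In these models all clients have the same hidden layers. Under weight-level masks, even the first-layer features differ between clients.

### 2.2 Provable Learning of Neural Networks

Under Gaussian inputs, one-hidden-layer ReLU networks can be learned in polynomial time if the weights are non-degenerate [8] or the output weights are positive [9], [10]. Extraction methods for deep networks use chosen queries to one fixed network [11]. With random examples, learning smoothed depth-3 networks with a ReLU output is hard under a cryptographic assumption [12].

Lattice reduction [13] solves several noise-free problems, including low-density subset sum [14], discrete linear regression from one sample [15] and learning a periodic neuron [16].

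### 2.3 Discussion on the Closest Techniques

The closest earlier problem is *hidden subset sum*, in which both the summands and the subsets are unknown. It is essentially the one-layer case of our problem. Nguyen and Stern [17] introduced the orthogonal lattice attack on which our first step builds. Coron and Gini completed the attack heuristically with quadratic equations [18], and provably with statistical learning [19]. Kueng and Tropp [20] recover binary factors whose pairwise products are linearly independent. Hidden subset sums have also been used to invert federated gradients [21].

We use the standard expansion of a network over paths (see, e.g., [22]). Depth then creates three obstacles. (**i**) The coefficients are not binary, and they depend on the unknown weights through the activation patterns. (**ii**) Two paths that meet can exchange their final segments, so neither the coefficients nor their pairwise products are independent. (**iii**) Unlabelled path products must be assembled into a network.

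For (ii) we borrow the idea of undoing a change of basis with a Lie algebra, which comes from computational algebra [23] and circuit reconstruction [24], [25]. Specializing the slope, and the rigidity of the path identities, appear to be new. We know of no earlier efficient algorithm that recovers a nonlinear network and its masks from one example per client.

## 3 Problem Formulation

**Network.** The architecture is a directed acyclic graph $G$ without parallel edges. Its sources are the input units $0,1,\dots,d$, where $d\ge1$, and each has an outgoing edge. Its sinks are the output neurons, and the other vertices are hidden neurons.

Unit $0$ carries $x_0=1$ and has a *bias edge* to every neuron. Every hidden neuron has at least one other incoming edge and at least two outgoing edges.

A *path* runs from an input unit to an output neuron and is identified with its set of edges. A directed path between arbitrary vertices is called a *route*. Let $D$ be the number of edges, $N$ the number of paths, and $L$ the largest number of edges in a path. A fully connected network with widths between $2$ and $n$ has $N\le 2n^{L+1}$.

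Given weights $\boldsymbol w\in\mathbb Q^D$, a mask $\boldsymbol m\in\{0,1\}^D$ and a rational slope $0\le\alpha<1$, set $h(i)=x_i$ at the inputs and

$$z(v)=\sum_{e=(u,v)}m_ew_e\,h(u),\qquad h(v)=\max\{z(v),\alpha z(v)\}.$$

The network output $f(\boldsymbol x;\boldsymbol m\odot\boldsymbol w)$ is the vector of values $z(o)$ at the output neurons. The case $\alpha=0$ is ReLU.

**Sparse PFL problem.** Treating the masks in the objective of [1] as unknowns gives

$$\text{(P1)}\qquad\min_{\boldsymbol w,\,\boldsymbol m_1,\dots,\boldsymbol m_K}\ \frac1K\sum_{k=1}^K\mathbb E_{(\boldsymbol x,\boldsymbol y)\sim\mathcal D_k}\big\|f(\boldsymbol x;\boldsymbol m_k\odot\boldsymbol w)-\boldsymbol y\big\|^2 .$$

We study the realizable case. From now on $\boldsymbol w$ and $\boldsymbol m_k$ denote the true weights and masks. Client $k$ holds the single example

$$(\boldsymbol x_k,\boldsymbol y_k),\qquad \boldsymbol y_k=f(\boldsymbol x_k;\boldsymbol m_k\odot\boldsymbol w).$$

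All observed inputs are *admissible*: their coordinates are integers with $1\le|x_i|\le X$. A zero coordinate would hide the mask bits attached to it.

**Exact recovery problem.** Three things cannot be observed: the names of hidden neurons, their positive rescalings, and kept edges that lie on no fully kept path. Deleting those edges gives the *effective mask*, which defines the same function. Our goal is:

> **(P2)** From the $K$ examples, recover $G$, $\boldsymbol w$ and all $K$ effective masks, up to one common renaming and positive rescaling of the hidden neurons.

A solution of (P2) attains the value zero in (P1), whatever the clients' input distributions are.

## 4 FedPath: Solution for Exact SPFL

### 4.1 Global Model Recovery for FedPath

**Path representation.** Consider one example. If $\alpha>0$, put $a_e=m_e$. If $\alpha=0$, put $a_e=m_e$ when $e$ enters an output or a neuron with $z>0$, and $a_e=0$ otherwise.

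Write $a^\pi=\prod_{e\in\pi}a_e$ and $w^\pi=\prod_{e\in\pi}w_e$. A path is *live* if $a^\pi=1$, and an edge is live if it lies on a live path. For $\alpha>0$, the live edges form the effective mask.

Let $i(\pi)$ be the input unit of $\pi$. Let $\nu_{k\pi}$ count the hidden neurons on $\pi$ with $z\le0$ in example $k$. Define, with $0^0=1$,

$$C_{k\pi}=x_{k,i(\pi)}\,a_k^\pi,\qquad C(t)_{k\pi}=C_{k\pi}\,t^{\nu_{k\pi}},\qquad T_{k\pi}=C(\alpha)_{k\pi}\,w^\pi .$$

Each output is the sum of the *contributions* $T_{k\pi}$ of the paths that end there. Hence the sum $\bar y_k$ of the outputs satisfies

$$\bar y_k=\sum_\pi C(\alpha)_{k\pi}\,w^\pi. \tag{1}$$

Both factors in each term are unknown. Algorithm 1 recovers them.

> **Algorithm 1: FedPath**
>
> **Input:** the $K$ examples and the numbers $\alpha,N,L,X$.
>
> 1. *Remove the nonlinearity.* Find short integer relations among the numbers $\alpha^r\bar y_k$. Read each as a row $q(t)$ of $K$ polynomials. The vectors annihilated by all $q(1)$ form the column space of $C$ (Lemma 8).
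> 2. *Separate the paths.* Compute the quadratic identities of this space and their Lie algebra. Diagonalize the algebra to obtain the columns of $C$ (Lemma 9).
> 3. *Split the labels.* Use the derivatives $q'(1)$ to obtain every $T_{k\pi}$ (Lemma 10).
> 4. *Assemble the graph and masks* by checking which paths are live together (Lemma 11).
> 5. *Read off the weights* from ratios of contributions (Lemma 12).

### 4.2 Local Mask Searching Technique

Rescaling does not change the products $w^\pi$. Once the server has published its model, mask search is a single lattice computation in the style of [14].

> **Algorithm 2: Local decoding from one example**
>
> 1. Find a short integer relation among $\bar y$ and the numbers $\alpha^rw^\pi$, $0\le r<L$. If $\alpha=0$, use only $r=0$.
> 2. Return the union of the paths that occur in the relation (Lemma 13).

### 4.3 Theoretical Analysis

Let $\mathcal P$ be a distribution of pairs $(\boldsymbol x,\boldsymbol m)$ with $\boldsymbol x$ admissible. Fix $0<\eta\le1/2$ and $0<\mu\le1$.

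**Assumption 1** (Smoothed masks). For every edge $e$, conditionally on $\boldsymbol x$ and all other mask bits, the probability that $m_e=1$ lies in $[\eta,1-\eta]$.

**Assumption 2** (Distinct features). For all distinct $i,j\in\{0,\dots,d\}$ and all real $\lambda$, $\Pr[x_i\ne\lambda x_j]\ge\mu$.

For the next assumption, set $R=NL$ and $\Delta=R+L$ if $\alpha>0$, and $R=\Delta=0$ if $\alpha=0$. Also set

$$M=K(R+1),\qquad\Lambda=(N+1)(NX)^N,\qquad H=KX\,2^M\Lambda .$$

**Assumption 3** (Generic parameters). If $(g_\pi)$ are integer polynomials, not all zero, of degree at most $\Delta$ and with coefficients in $[-H,H]$, then $\sum_\pi g_\pi(\alpha)w^\pi\neq0$.

**Assumption 4** (No linear neurons). Every hidden neuron $v$ has $\Pr[z(v)>0]\ge\mu$ and $\Pr[z(v)<0]\ge\mu$.

Assumption 1 holds if we start from any joint distribution of inputs and masks and flip each mask bit independently with probability $\eta$. Assumption 3 holds with high probability after an exponentially small random perturbation of arbitrary weights and, when $\alpha>0$, of the slope. Polynomially many random bits suffice (Lemma 1).

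Assumptions 2 and 4 exclude real ambiguities. Proportional features cannot be told apart. A neuron that is always positive cannot be told from a suitably rescaled one that is always negative.

Below, $c$ is a sufficiently large absolute constant and $0<\delta<1/2$.

**Theorem 1** (One example per client suffices). *Let $0<\alpha<1$, suppose Assumptions 1–4 hold, and put*

$$K_0=\left\lceil\frac{c\,N^2\log(N/\delta)}{\mu\,\eta^{3L+1}}\right\rceil .$$

*Suppose $K_0$ of the $K$ clients are drawn independently from $\mathcal P$. The others may have arbitrary masks and admissible inputs, and the algorithm is not told which clients are which. With probability at least $1-\delta$, both of the following hold.*

1. *FedPath solves (P2). In particular, its output satisfies*
$$f(\boldsymbol x;\hat{\boldsymbol m}_k\odot\hat{\boldsymbol w})=f(\boldsymbol x;\boldsymbol m_k\odot\boldsymbol w)\quad\text{for every }k\text{ and every }\boldsymbol x\in\mathbb R^d .$$
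2. *For every further client, with any mask and any one admissible example, Algorithm 2 returns the effective mask.*

*Both algorithms are deterministic. Their running time is polynomial in $K$, $\log X$ and the bit length of $(\alpha,\boldsymbol w)$.*

*Remark.* For fixed depth, $K_0$ is polynomial in the size of the network, $1/\eta$ and $1/\mu$. No condition number, separation, or relation between width and input dimension appears. The masks may be dense. Assumption 4 is needed only in Step 5, so the architecture and the $K$ masks are recovered without it.

With ReLU, a neuron that never fires leaves no trace in the labels, so some condition on activity is needed. We use the following margin condition.

**Assumption 5** (Joint activity). For every set of at most three paths, all distinct $i,j\in\{0,\dots,d\}$ and all real $\lambda$, the following event has probability at least $\mu$: $x_i\ne\lambda x_j$, and every hidden neuron on these paths has $z>0$ under every mask within Hamming distance $4L$ of $\boldsymbol m$.

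**Theorem 2** (ReLU networks). *Let $\alpha=0$ and suppose Assumptions 1, 3 and 5 hold. Take clients as in Theorem 1, with*

$$K_0=\left\lceil c\,N^2\mu^{-1}\big((D+1)/\eta\big)^{4L}\log(N/\delta)\right\rceil .$$

*With probability at least $1-\delta$, FedPath recovers $G$ and $\boldsymbol w$ up to renaming and positive rescaling. Algorithm 2 then returns the live edges of any admissible example. The running times are as in Theorem 1.*

*Consequently, suppose each effective edge of a client is live with probability at least $\gamma$ under that client's inputs. Then the client recovers its effective mask from $\lceil\gamma^{-1}\log(D/\delta)\rceil$ independent examples, with probability at least $1-\delta$.*

## 5 Scope of the Results

**Benefit of collaboration.** Let there be $n_h$ hidden and $n_o$ output neurons. Suppose each weight ranges over $2^\ell$ dyadic numbers, all parameters have $O(\ell)$ bits, and $\ell$ is as large as in Lemma 1. A label then has $O(n_oL\ell)$ bits.

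A subnetwork with $s$ effective edges has at least $2^{\ell(s-n_h)}/n_h!$ inequivalent weight settings, as one sees by fixing one incoming weight per hidden neuron. An isolated client therefore needs $\Omega((s-n_h)/(n_oL))$ examples to determine its weights, even with its mask known and unlimited computation. Theorem 1 reduces this number to one.

**Label precision.** Long labels are unavoidable for any one-example result. Keep the bias edge and one outgoing edge of every hidden neuron. All $2^{D-2n_h}$ choices for the other edges give distinct effective masks, so a label needs at least $D-2n_h$ bits. Our bound on the precision is a much larger polynomial, and FedPath does not tolerate ordinary label noise.

**Other limitations.** The cost depends on the number of paths and can be exponential in the depth. The slope must be known. Weight sharing is not covered, and the out-degree condition requires at least two outputs when there are hidden neurons. The $K$ initial clients reveal their examples to the server. FedPath is a complexity result rather than a practical training method, and we report no experiments.

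## 6 Conclusions

For generic leaky-ReLU networks of fixed depth with exact labels, the shared weights and the optimal personalized masks can be found together in polynomial time, from one example per client. It remains open whether the cost can be made polynomial in the depth, and how far additional local examples can substitute for label precision.

## Appendix A: Proof of Theorem 1

We first record notation and elementary facts. We then isolate a deterministic property of the $K$ clients, show that it holds with high probability, and verify each step of FedPath under it. Except for Lemma 6, all lemmas cover both $\alpha>0$ and $\alpha=0$.

### A.1 Notations and Facts

Linear algebra is over $\mathbb Q$. We write $C_k$ for a row of $C$, $c_\pi$ for a column, and $\mathbf e_\pi$ for a standard basis vector of $\mathbb Q^N$. The vector $x_{\cdot i}\in\mathbb Q^K$ lists feature $i$ across clients. Let $\mathcal C$ be the column space of $C$, and define

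$$\mathcal W=\operatorname{span}\{x_{\cdot i}\odot g:\ 0\le i\le d,\ g\in\mathcal C\}.$$

For a symmetric $N\times N$ matrix $B$, put $B[C]=(C_kBC_k^\top)_{k\le K}$. Let

$$\mathcal R=\Big\{B=B^\top:\ \sum_{\pi\ne\rho,\ \pi\cup\rho=U}B_{\pi\rho}=0\ \text{ for every edge set }U\Big\}.$$

This space contains all diagonal matrices.

The *slope* of a hidden neuron is $s(v)=1$ if $z(v)>0$, and $s(v)=\alpha$ otherwise. The weight of the bias edge of $v$ is $b_v$. Every edge lies on a path, and $N\ge\max\{d+1,L\}$.

**Fact 1** (Path expansion). The value $z(v)$ is a sum over routes from an input unit to $v$. Each term is the product of the input, the masked weights on the route, and the slopes of the hidden neurons preceding $v$ on it. This follows by induction from $h(v)=s(v)z(v)$, and it gives (1).

**Fact 2** (Live edges suffice). If $v$ lies on a live path, deleting all non-live edges does not change $z(v)$.

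Indeed, if $h(u)\ne0$, Fact 1 gives a route from an input to $u$ with $a_e=1$ throughout. Thus every kept edge $(u,v)$ with $h(u)\neq0$ is live. The claim follows by induction in topological order.

**Fact 3** (Rescaling). Multiply the incoming weights of a hidden neuron by $\lambda>0$ and divide its outgoing weights by $\lambda$. For every input and mask, this preserves the outputs, the signs of all $z(v)$, the products $w^\pi$ and the contributions. Assumption 3 makes all weights nonzero. We may therefore assume $|b_v|=1$ for every hidden $v$.

### A.2 Auxiliary Lemmas

**Lemma 1** (Smoothing gives genericity). *Draw the weights, and $\alpha$ in the leaky case, independently from distributions whose atoms have mass at most $2^{-\ell}$. If $K\ge N$ and*

$$\ell\ge cKN^3L^2\log(2X)+\log_2(1/\delta),$$

*then Assumption 3 holds with probability at least $1-\delta$.*

*Proof.* Distinct paths give distinct monomials. Each expression in Assumption 3 is therefore a nonzero polynomial, of total degree at most $\Delta+L$, in the random parameters. By the Schwartz–Zippel lemma [26], whose proof uses only independence and the bound on atoms, it vanishes with probability at most $(\Delta+L)2^{-\ell}$.

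There are at most $(2H+1)^{N(\Delta+1)}$ expressions, and $\log H=O(KNL\log(2X))$. A union bound finishes the proof. ∎

For example, one may add $2^{-2\ell}$ times an independent uniform element of $\{1,\dots,2^\ell\}$ to each parameter.

**Lemma 2** (Short relations). *Given at most $M$ rational numbers, one can compute in polynomial time a set $\mathcal Q$ of nonzero integer linear relations among them with the following properties. Every member has Euclidean norm at most $2^M\Lambda$, and every integer relation of norm at most $\Lambda$ lies in the span of $\mathcal Q$.*

*Proof.* Compute a basis of the lattice of all integer relations [27] and reduce it by the LLL algorithm. The reduced basis $(q_i)$ and its Gram–Schmidt vectors $(q_i^*)$ satisfy $\|q_i\|\le2^{(j-1)/2}\|q_j^*\|$ for $i\le j$ [13, (1.7)]. Let $\mathcal Q$ consist of the basis vectors of norm at most $2^M\Lambda$.

Suppose $q$ is a relation with $0<\|q\|\le\Lambda$, and let $q_j$ be the last basis vector in its expansion. Then $\|q_j^*\|\le\|q\|\le\Lambda$, so $q_1,\dots,q_j\in\mathcal Q$. ∎

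**Lemma 3** (Nonvanishing). *Let $g$ be a nonzero multilinear polynomial of degree at most $r$ in binary variables. From any point, changing at most $r$ bits reaches a point where $g\ne0$. Under Assumption 1, $\Pr[g(\boldsymbol m)\ne0\mid\boldsymbol x]\ge\eta^r$.*

*Proof.* Take a monomial of largest degree and fix all variables outside it. The restricted polynomial is nonzero, so it is nonzero at some assignment of the at most $r$ remaining bits. By Assumption 1 and the chain rule, that assignment has conditional probability at least $\eta^r$. ∎

**Lemma 4** (Uniform nonvanishing). *Let $\mathcal F$ be a subset of a function space of dimension at most $r$. Suppose each member is nonzero with probability at least $\theta>0$. The probability that some member vanishes on all of $n$ independent samples is at most $re^{-\theta\lfloor n/r\rfloor}$.*

*Proof.* Form $r$ groups of $\lfloor n/r\rfloor$ samples. Before each group, choose a member of $\mathcal F$ that has vanished so far, if there is one. It also vanishes on that group with probability at most $e^{-\theta\lfloor n/r\rfloor}$. Otherwise, the subspace of functions that have vanished so far loses a dimension. After $r$ losses only the zero function remains, and it is not in $\mathcal F$. ∎

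**Lemma 5** (Unions of two paths).

1. *The vector $\mathbf 1_\pi+\mathbf 1_\rho$ of edge multiplicities is determined by $\pi\cup\rho$.*
2. *The union of two distinct paths is not a path.*
3. *If $\mathbf e_\pi u^\top+u\mathbf e_\pi^\top\in\mathcal R$, then $u$ is a multiple of $\mathbf e_\pi$.*

*Proof.* Order the vertices topologically, with inputs first and outputs last. Given $e\in\pi\cup\rho$, cut this order between the endpoints of $e$, after all inputs and before all outputs. Every path crosses the cut exactly once. So $e$ has multiplicity two if and only if it is the only edge of $\pi\cup\rho$ that crosses the cut. This proves part 1, including the case $\pi=\rho$.

If $\pi\cup\rho$ is a path $\tau=\tau\cup\tau$, then $\mathbf 1_\pi+\mathbf 1_\rho=2\cdot\mathbf 1_\tau$, so $\pi=\rho$. This proves part 2.

By part 1, $\rho$ is determined by $\pi$ and $\pi\cup\rho$. For $\rho\ne\pi$, the equation of $\mathcal R$ indexed by $\pi\cup\rho$ therefore reads $2u_\rho=0$. This proves part 3. ∎

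Part 1 shows that $c_\pi\odot c_\rho$ depends only on $\pi\cup\rho$. Also $c_\pi\odot c_\pi=x_{\cdot i(\pi)}\odot c_\pi$. Consequently, for any set of clients,

$$B\in\mathcal R\quad\Longrightarrow\quad B[C]=\sum_\pi B_{\pi\pi}\,x_{\cdot i(\pi)}\odot c_\pi\in\mathcal W. \tag{2}$$

### A.3 Key Lemmas

Call the set of $K$ clients *rich* if it has the following properties.

- **(a)** For symmetric $B$, $B[C]\in\mathcal W$ implies $B\in\mathcal R$.
- **(b)** For every set $S$ of at most three paths, some client has all paths of $S$ live. Given also a path $\pi\not\subseteq\bigcup S$, this client can be chosen with $\pi$ not live.
- **(c)** For every path $\pi$ and input unit $i\ne i(\pi)$, the ratio $x_i/x_{i(\pi)}$ is not constant over the clients for which $\pi$ is live.
- **(d)** (Required only if $\alpha>0$.) Let $\beta$ be a route from a hidden neuron $v$ to an output, with second vertex $v'$. Among clients that keep $\beta$ and the bias edge of $v'$, both $z(v)>0$ and $z(v)<0$ occur.

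Each property is preserved when clients are added.

**Lemma 6** (Richness). *Under the hypotheses of Theorem 1, the clients are rich with probability at least $1-\delta$.*

*Proof.* It suffices to consider the $K_0$ random clients. Put $\theta=\mu\eta^{3L+1}$. We express each property through families to which Lemma 4 applies.

**Property (a):** Write $\phi_\pi=x_{i(\pi)}a^\pi$ and consider the functions

$$g=\sum_{\pi,\rho}B_{\pi\rho}\phi_\pi\phi_\rho-\sum_{i,\pi}u_{i\pi}x_i\phi_\pi,\qquad B=B^\top\notin\mathcal R. \tag{3}$$

They lie in a space of dimension at most $2N^2$. Property (a) says that none of them vanishes on all clients.

For fixed $\boldsymbol x$, use $a_e^2=a_e$ to view $g$ as a multilinear polynomial of degree at most $2L$ in the $a_e$. Choose an edge set $U$ whose equation in $\mathcal R$ is violated. By Lemma 5, $U$ is not a path, and the coefficient of $a^U$ is a nonzero constant times a product $x_ix_j$. This is nonzero for every admissible input. Since $a_e=m_e$, Lemma 3 gives $\Pr[g\ne0]\ge\eta^{2L}$.

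**Property (b):** It is enough to keep the at most $3L$ edges of $\bigcup S$ and to drop one edge of $\pi$ outside them. This has probability at least $\eta^{3L+1}$. Use the indicator of this event as a one-member family.

**Property (c):** The functions $(x_i-\lambda x_{i(\pi)})a^\pi$, as $\lambda$ varies, lie in a space of dimension at most two. Each is nonzero with probability at least $\mu\eta^L$, by Assumptions 1 and 2.

**Property (d):** The value $z(v)$ depends only on $\boldsymbol x$ and on the mask bits of edges entering $v$ or its ancestors. The at most $L$ edges to be kept are not among them. By Assumptions 1 and 4, each required event has probability at least $\mu\eta^L$. There are at most $N$ routes $\beta$, since each extends to a different path through a bias edge.

**Putting together:** There are $O(N^4)$ families. By Lemma 4, the total failure probability is $O(N^6)\exp(-\theta\lfloor K_0/(2N^2)\rfloor)$. This is at most $\delta$ for large $c$. ∎

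In the remaining lemmas we assume Assumption 3, $K>N$, and that the clients are rich.

**Lemma 7** (Supports and rank). *If $Cu$ vanishes outside the support of $c_\pi$, then $u$ is a multiple of $\mathbf e_\pi$. In particular, $C$ has rank $N$.*

*Proof.* The hypothesis gives $c_\pi\odot Cu=x_{\cdot i(\pi)}\odot Cu\in\mathcal W$. By (a), $\mathbf e_\pi u^\top+u\mathbf e_\pi^\top\in\mathcal R$, and Lemma 5 applies. If $Cu=0$, using two different paths gives $u=0$. ∎

**Lemma 8** (Removing the nonlinearity). *Apply Lemma 2 to the $M$ numbers $\alpha^r\bar y_k$, where $0\le r\le R$ and $1\le k\le K$. Identify a relation $q$ with the row of polynomials $q_k(t)=\sum_rq_{kr}t^r$. Then*

$$q(t)C(t)=0\ \text{ for all }q\in\mathcal Q,\qquad\mathcal C=\{g\in\mathbb Q^K:\ q(1)g=0\text{ for all }q\in\mathcal Q\}. \tag{4}$$

*Moreover, $C(\alpha)$ has rank $N$.*

*Proof.* Let $q\in\mathcal Q$. The entries $g_\pi(t)$ of $q(t)C(t)$ have degree at most $\Delta$; note that $C(t)=C$ when $\alpha=0$. Their coefficients are at most $KX\|q\|\le H$ in absolute value. By (1), $\sum_\pi g_\pi(\alpha)w^\pi=0$. Assumption 3 forces every $g_\pi$ to be zero. This proves the first claim, and at $t=1$ it gives $q(1)C=0$.

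By Lemma 7, there is a set $I$ of $N$ rows with $\det C_I(1)\neq0$. For each $k\notin I$, define a row $p^{(k)}(t)$ as follows. It has $\det C_I(t)$ in position $k$, has $-C_k(t)\operatorname{adj}C_I(t)$ in the positions $I$, and is zero elsewhere. Then $p^{(k)}(t)C(t)=0$, so $p^{(k)}$ is an integer relation by (1).

Its at most $N+1$ nonzero entries are signed $N\times N$ minors of $C(t)$. Each has degree at most $R$, and the absolute values of its coefficients sum to at most $N!X^N$. Hence $\|p^{(k)}\|\le\Lambda$, and $p^{(k)}$ lies in the span of $\mathcal Q$.

The $K-N$ vectors $p^{(k)}(1)$ are independent, as their entries outside $I$ show. So the vectors $q(1)$ span the whole left kernel of $C$, which proves (4).

Finally, $\det C_I(t)$ is a nonzero polynomial within the bounds of Assumption 3. Thus $\det C_I(\alpha)\,w^\pi\ne0$ for any $\pi$, and $C(\alpha)$ has rank $N$. ∎

**Lemma 9** (Separating the paths). *From $\mathcal C$ and the inputs, one can compute the columns $c_\pi$, in some order, together with their input units $i(\pi)$, in polynomial time.*

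*Proof.* Consider the Lie algebra

$$\mathfrak g=\{A\in\mathbb Q^{N\times N}:\ AB+BA^\top\in\mathcal R\text{ for all }B\in\mathcal R\}.$$

**Every member is diagonal.** Take $B=\mathbf e_\pi\mathbf e_\pi^\top\in\mathcal R$. Part 3 of Lemma 5, with $u=A\mathbf e_\pi$, shows that $A\mathbf e_\pi$ is a multiple of $\mathbf e_\pi$.

**The members distinguish all paths.** For an edge $e$, let $A_e$ be the diagonal matrix with entries $\mathbf 1[e\in\pi]$. The map $B\mapsto A_eB+BA_e$ multiplies $B_{\pi\rho}$ by $\mathbf 1[e\in\pi]+\mathbf 1[e\in\rho]$. This factor depends only on $\pi\cup\rho$, so $A_e\in\mathfrak g$. Two distinct paths receive different entries in some $A_e$.

**A conjugate of the algebra is computable.** Choose a basis of $\mathcal C$ as the columns of a matrix $\tilde C$. Then $\tilde C=C\Gamma$ for an unknown invertible rational matrix $\Gamma$. The space $\mathcal W$ is known, so solving a linear system gives

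$$\tilde{\mathcal R}=\{B=B^\top:\ B[\tilde C]\in\mathcal W\}.$$

Since $B[\tilde C]=(\Gamma B\Gamma^\top)[C]$, property (a) and (2) give $\tilde{\mathcal R}=\Gamma^{-1}\mathcal R\Gamma^{-\top}$. A second linear system gives

$$\tilde{\mathfrak g}=\{A:\ AB+BA^\top\in\tilde{\mathcal R}\text{ for all }B\in\tilde{\mathcal R}\}=\Gamma^{-1}\mathfrak g\,\Gamma .$$

**Diagonalization.** Let $A_1,\dots,A_r$ be a basis of $\tilde{\mathfrak g}$, so $r\le N$. The difference of any two diagonal entries of $\Gamma(\sum_jt^jA_j)\Gamma^{-1}$ is a nonzero polynomial in $t$ of degree at most $N$. Therefore $\sum_jt^jA_j$ has $N$ distinct rational eigenvalues for some $t\in\{1,\dots,N^3\}$.

Try these values of $t$, factoring each characteristic polynomial over $\mathbb Q$ in polynomial time [13]. For a successful value, the eigenvectors are multiples of the vectors $\Gamma^{-1}\mathbf e_\pi$. Multiplying them by $\tilde C$ gives every $c_\pi$ up to a nonzero scalar.

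By (c), $i(\pi)$ is the only $i$ for which this vector is proportional to $x_{\cdot i}$ on its support. This identifies $i(\pi)$ and fixes the scalar. ∎

**Lemma 10** (Splitting the labels). *Every contribution $T_{k\pi}$, and the output neuron of every path, can be computed in polynomial time.*

*Proof.* Fix $\pi$ and differentiate the first identity in (4) at $t=1$. The vector $\kappa=(\nu_{k\pi}C_{k\pi})_k$ solves the known linear system

$$q(1)\kappa=-q'(1)c_\pi\quad(q\in\mathcal Q),\qquad\operatorname{supp}\kappa\subseteq\operatorname{supp}c_\pi .$$

By (4) and Lemma 7, any two solutions differ by a multiple of $c_\pi$. Any solution therefore gives the exponents $\nu_{k\pi}$ on the support of $c_\pi$, up to a common additive constant. Shift them to have minimum zero, call the results $\hat\nu_{k\pi}$, and put $\hat C_{k\pi}=C_{k\pi}\alpha^{\hat\nu_{k\pi}}$ on that support and $0$ elsewhere.

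Each column of $\hat C$ is a nonzero multiple of the corresponding column of $C(\alpha)$, so $\hat C$ has rank $N$. For each output $o$, solve $\hat Cu=(y_{k,o})_k$. By Fact 1 and uniqueness, $u_\pi\ne0$ exactly when $\pi$ ends at $o$. In that case $T_{k\pi}=\hat C_{k\pi}u_\pi$. ∎

**Lemma 11** (Graph and masks). *One can compute in polynomial time the graph $G$, the path corresponding to each column, and every client's live edges, up to one renaming of the hidden neurons.*

*Proof.* **Containment.** Let $S$ be a set of at most three paths. By (b), $\pi\subseteq\bigcup S$ if and only if $\pi$ is live for every client that has all of $S$ live. We can test this from the supports of the columns.

**Edges.** Let $P_e$ be the set of paths through $e$. For every $\pi$ and every set $S$ of at most two paths with $\pi\not\subseteq\bigcup S$, compute

$$\Big\{\rho:\ \pi\subseteq\rho\cup\textstyle\bigcup S\Big\}=\displaystyle\bigcap_{e\in\pi\setminus\bigcup S}P_e. \tag{5}$$

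Every $P_e$ occurs in this list. To see this, let $e=(u,v)\in\pi$. If $u$ is hidden, put into $S$ a path that follows $\pi$ to $u$ and leaves by another edge. If $v$ is hidden, put into $S$ a path that enters $v$ by another edge and then follows $\pi$. Now $\pi\setminus\bigcup S=\{e\}$.

Also $P_e\not\subseteq P_{e'}$ for $e\ne e'$. Indeed, when extending $e$ to a path in either direction, there are at least two choices at each hidden neuron, so $e'$ can be avoided. The inclusion-maximal sets in (5) are thus exactly the sets $P_e$. We now know every path as a set of edges, although not yet the endpoints of those edges.

**Neurons.** An edge is a bias edge exactly when all paths through it start at unit $0$, because every other edge extends backwards to a different input unit. The hidden neurons correspond to the bias edges $e$ with $|P_e|\ge2$.

Let $e_v$ be the bias edge of a hidden neuron $v$. The sets $\rho\setminus\{e_v\}$ with $\rho\in P_{e_v}$ are the routes from $v$ to the outputs. A path visits $v$ if and only if it contains one of these sets. The size of that set is the number of its edges after $v$.

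Together with the known input and output of each path, this gives its whole vertex sequence. These sequences determine $G$. Each client's live edges are the union of its live paths. ∎

**Lemma 12** (Weights). *The weights, normalized as in Fact 3, can be computed in polynomial time.*

*Proof.* Process the neurons in topological order. At $v$, the incoming weights of all its ancestors are known.

Suppose $\pi$ is live for client $k$ and enters $v$ by the edge $e$. Let $p_{k\pi}\ne0$ be the product of the input, the weights and the slopes on $\pi$ before $e$. By Fact 2, a forward pass along live edges computes it. By (b), every path is live for some client. If $v$ is an output, we obtain $w_e=T_{k\pi}/p_{k\pi}$.

Now let $v$ be hidden. Fix a route $\beta$ from $v$ to an output, with second vertex $v'$. For a live path $\pi$ that ends with $\beta$,

$$T_{k\pi}/p_{k\pi}=w_e\,s_k(v)\,g_k, \tag{6}$$

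where $g_k$ is the product of the weights of $\beta$ and the slopes on $\beta$ after $v$.

**Ratios.** For each incoming edge $e$, choose a path through $e$ that ends with $\beta$. By (b), some client has both this path and the path $\{e_v\}\cup\beta$ live. Dividing the two instances of (6) gives $w_e/b_v$. We can now compute $z_k(v)/b_v$ whenever $v$ is on a live path.

**Sign.** It remains to find $b_v\in\{\pm1\}$. It suffices to identify a client for which $v$ is on a live path and $z_k(v)>0$, since then $b_v$ is the sign of $z_k(v)/b_v$.

If $\alpha=0$, any client with a live path through $v$ will do.

If $\alpha>0$, let $\rho$ consist of the bias edge of $v'$ followed by the part of $\beta$ after $v'$. Consider the clients for which $\rho$ and some path $\pi$ ending with $\beta$ are both live. For them, $T_{k\rho}=b_{v'}g_k/w_{(v,v')}$, so (6) gives

$$\frac{T_{k\pi}}{p_{k\pi}\,(w_e/b_v)\,T_{k\rho}}=s_k(v)\cdot\frac{b_v\,w_{(v,v')}}{b_{v'}} .$$

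The left side is computable. The last factor on the right is a nonzero constant.

The two clients supplied by (d) are among those considered, because $z_k(v)\ne0$ implies that a kept route reaches $v$. Hence both slopes $1$ and $\alpha$ occur. A client giving the larger absolute value has slope $1$, and so has $z_k(v)>0$.

Every computed quantity is a preactivation, a product along a route, or a ratio of boundedly many of these. All therefore have polynomial bit length. ∎

**Lemma 13** (Local decoding). *Given $G$ and the products $w^\pi$, Algorithm 2 returns the live edges of any admissible example in polynomial time.*

*Proof.* By (1), $\bar y=\sum_{\pi,r}\xi_{\pi r}\alpha^rw^\pi$. Here $\xi_{\pi r}=x_{i(\pi)}$ if $\pi$ is live and $r=\nu_\pi$, and $\xi_{\pi r}=0$ otherwise. Thus $(1,-\xi)$ is an integer relation of norm at most $1+NX\le\Lambda$ among at most $M$ numbers.

Lemma 2 returns a nonzero relation $(q_0,q)$ of norm at most $2^M\Lambda$. The vector $q+q_0\xi$ is a relation among the numbers $\alpha^rw^\pi$ alone. Its entries are at most $(X+1)2^M\Lambda\le H$ in absolute value, so it is zero by Assumption 3. Hence $q_0\ne0$ and $\xi=-q/q_0$, which reveals exactly the live paths. ∎

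### A.4 Formal Proof

By Lemma 6, the clients are rich with probability at least $1-\delta$. On this event, Lemmas 8–12 carry out Steps 1–5 of FedPath. They return $G$, the normalized weights and the live edges of every client.

For $\alpha>0$ the live edges form the effective mask, so (P2) is solved. Neither rescaling nor passing to the effective mask changes the function. This proves the first claim. The products $w^\pi$ are invariant under rescaling, so Lemma 13 proves the second.

Finally, $N,L\le K$ and $D\le NL$. All matrix sizes and enumerations above are polynomial in $K$, and all bit lengths are polynomial in the stated parameters. ∎

## Appendix B: Proof of Theorem 2

Lemmas 7–13 cover $\alpha=0$, so the main task is to establish properties (a)–(c). The bits $a_e$ now depend on the activations, and the probability bound of Lemma 3 no longer applies. We show instead that each function needed in the proof of Lemma 6 is nonzero with probability at least

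$$\theta=\mu\big(\eta/(D+1)\big)^{4L}.$$

**Transferring probability.** Let $\mathcal E$ be an event from Assumption 5. Suppose every $(\boldsymbol x,\boldsymbol m)\in\mathcal E$ can be moved into an event $\mathcal E'$ by changing at most $4L$ mask bits. By Assumption 1, each change multiplies the probability of the point by at least $\eta$. Each point of $\mathcal E'$ is reached from at most $(D+1)^{4L}$ points. Hence $\Pr[\mathcal E']\ge\theta$.

**Property (b):** Start from an event $\mathcal E$ for the paths in $S$. Keep all their edges and, if $\pi$ is given, drop one edge of $\pi$ outside them. This takes at most $3L+1\le4L$ changes. The paths of $S$ are then live and $\pi$ is not. Use the indicator of this outcome as the one-member family.

**Property (c):** Start from the event for $\{\pi\}$ and $x_i\ne\lambda x_{i(\pi)}$. Keeping the edges of $\pi$ makes $(x_i-\lambda x_{i(\pi)})a^\pi$ nonzero.

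**Property (a):** Write a function in (3) as $g=\sum_Vg_V(\boldsymbol x)a^V$, where $V$ ranges over unions of one or two paths. As in Lemma 6, there is a union $U$ of two paths with $g_U(\boldsymbol x)\ne0$ for every admissible $\boldsymbol x$. Start from a point of an event $\mathcal E$ for these two paths.

Partition the edges into blocks $E_1,\dots,E_J$. There is one block for the incoming edges of each hidden neuron, in topological order, and a last block for all edges into outputs. Define

$$\Phi_j=\sum_{V:\ V\cap E_{>j}=U\cap E_{>j}}g_V(\boldsymbol x)\,a^{V\cap E_{\le j}} .$$

Then $\Phi_0=g_U(\boldsymbol x)\neq0$ and $\Phi_J=g$. Moreover, $\Phi_j$ depends only on $\boldsymbol x$ and the mask bits in $E_{\le j}$. We make $\Phi_1,\Phi_2,\dots$ nonzero in turn. Suppose $\Phi_{j-1}\ne0$.

- Suppose $E_j$ belongs to a hidden neuron $v$ that $U$ does not visit. If a set $V$ in the sum had an edge into $v$, it would also have an edge out of $v$. That edge would lie in $E_{>j}$, and hence in $U$, which is impossible. So $\Phi_j=\Phi_{j-1}$, and no change is needed.
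- Otherwise, $\Phi_j$ is a polynomial of degree at most two in $(a_e)_{e\in E_j}$. Its coefficient of $a^{U\cap E_j}$ is $\Phi_{j-1}\ne0$. On this block $a_e=m_e$ for every mask within distance $4L$ of the starting mask. By the first part of Lemma 3, changing at most two bits of $E_j$ makes $\Phi_j\ne0$.

The second case occurs for at most $2(L-1)+1$ blocks, so fewer than $4L$ bits change in total. Thus $\Pr[g\ne0]\ge\theta$.

**Putting together:** The union bound in Lemma 6, with this $\theta$, shows that the clients are rich with probability at least $1-\delta$. Lemmas 8–13 then recover the graph, the weights and the live edges of any admissible example.

Live edges are always effective. If each effective edge of a client is live with probability at least $\gamma$, the union of the live edges of $n$ independent examples misses one with probability at most $De^{-\gamma n}$. Taking $n=\lceil\gamma^{-1}\log(D/\delta)\rceil$ gives the last claim. ∎
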